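# On the Blind Spots of Personalization Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that asks people for personal data should predict more accurately for every group that supplies it. Monteiro Paes, Long, Ustun and Calmon showed that no audit can verify this when there are too many groups. With $d$ groups, $m$ samples per group and a threshold gain $\epsilon$, the two error probabilities of any test sum to at least $1-(1+4\epsilon^2)^{m/2}/\sqrt d$ in the worst case. We give a short, direct proof. We write the test as a polynomial, pick the group on which its coefficients are smallest, and apply the Cauchy–Schwarz inequality. The proof needs no mixture, likelihood ratio, distance between distributions, or lemma of Le Cam. It yields a smaller exponent, and it also gives the accompanying lower bound for estimation. In particular, with $8\times10^9$ samples, a gain of 1% cannot be verified once a model uses $k\ge17$ binary group attributes.

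## 1 Introduction

Prediction models in medicine and elsewhere often ask for attributes such as sex, age group, or the result of a biopsy. These attributes can raise overall accuracy while lowering it for some of the people who disclose them. An auditor must therefore check every group, and each new binary attribute halves the data available per group.

Monteiro Paes et al. [1] quantified this difficulty through the *benefit of personalization* (BoP), the smallest gain in accuracy over all groups. Their main theorem bounds from below the error of every test on the BoP. Their proof harms a randomly chosen group and then analyzes the best test against the resulting mixture.

In this paper, we start from the auditor's test and read off a group that it neglects. The squared coefficients of the test sum to at most a constant, so some group receives at most a $1/d$ share. Harming that group barely changes the verdict. Each factor of the bound then has a plain source: $1/\sqrt d$ comes from the pigeonhole principle, and the $m$-th power from the binomial theorem. Table 1 compares the arguments.

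| Step | Original proof [1] | Streamlined mixture proof [2] | This paper |
|---|:-:|:-:|:-:|
| Reduce to a Bayesian problem with a random harmed group | ✓ | ✓ | |
| Express the optimal error through total variation | ✓ | ✓ | |
| Form the likelihood ratio of the mixture | ✓ | ✓ | |
| Expand its second moment over pairs of groups | ✓ | ✓ | |
| Evaluate a moment generating function | ✓ | ✓ | |
| Expand the test and pick its lightest group | | | ✓ |
| Apply Cauchy–Schwarz | ✓ | ✓ | ✓ |

**Table 1:** Steps used to bound the error of a test. The argument in [2] is written for Gaussian data and carries over to this setting.

Our main contributions are:

1. We give an elementary proof of Theorem 1 of [1] for all $d$, all $m$ and all $\epsilon\in[-1/2,1/2]$. Both signs of $\epsilon$ are treated at once.
2. We replace the base $1+4\epsilon^2$ by $1/(1-\epsilon^2)$, which lowers the limit of 19 attributes in [1] to 17.
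3. We recover Theorem 2 of [1], on estimation, with a larger lower bound and without the $\log m$ term in the upper bound.

**Related Work** The problem, the two theorems, and the idea of harming a single group are due to [1]. Their proof is an instance of the second-moment method. The shortest earlier argument that we know for a bound of this type is in Addario-Berry et al. [2, Proposition 3.2 and Section 4.1], who credit it to Arias-Castro et al. [3]. Cornelis et al. [4] extend the BoP bound to general losses and unequal groups, again through mixtures and likelihood ratios. Monteiro Paes et al. [5] treat a related fairness audit with the Hellinger distance.

Our tools are standard in the analysis of Boolean functions. The polynomial we use is the biased Fourier expansion [6, Section 8.4]. Bounding the response of a test to one biased coin through its Fourier coefficients is folklore, and Agrawal [7, proof of Proposition 2.8] does so with Cauchy–Schwarz. The principle that a test has appreciable power in only a few orthogonal directions appears in Janssen [8]. Our contribution is to observe that the one-coin calculation and a pigeonhole step prove the whole theorem. Appendix C.1 explains how this is dual to the second-moment method.

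## 2 Modeling the Benefit of Personalization

In this section, we recall the setting of [1] and describe the distributions used in our proofs.

### 2.1 Preliminaries

A sample consists of features $\mathbf X\in\mathcal X$, a group $\mathbf G\in\mathcal G$, and a label $Y\in\{0,1\}$. There are $d=|\mathcal G|$ groups, so $k$ binary attributes give $d=2^k$. We are given a generic classifier $h_0:\mathcal X\to\{0,1\}$ and a personalized classifier $h_p:\mathcal X\times\mathcal G\to\{0,1\}$.

**Definition 1** (Benefit of Personalization [1]). The *benefit* of a sample, the *gain* of a group $\mathbf g$, and the BoP are
$$
B=\mathbf 1[h_p(\mathbf X,\mathbf G)=Y]-\mathbf 1[h_0(\mathbf X)=Y],\qquad
\theta_{\mathbf g}=\mathbb E[B\mid \mathbf G=\mathbf g],\qquad
\gamma=\min_{\mathbf g\in\mathcal G}\theta_{\mathbf g}.
$$

### 2.2 Assumptions

As in [1], an auditing dataset of size $n$ supplies $m=\lfloor n/d\rfloor\ge1$ samples from each group, all drawn independently.

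We also assume that each group $\mathbf g$ has a point $\mathbf x_{\mathbf g}$ with $h_p(\mathbf x_{\mathbf g},\mathbf g)\ne h_0(\mathbf x_{\mathbf g})$. This is implicit in [1], whose construction has $B=\pm1$ in every group. Without it, $\gamma\le0$ under every distribution, so there is no positive gain to verify.

### 2.3 Coin Distributions

Any gains $\theta_{\mathbf g}\in[-1,1]$ can be realized as follows. Take $\mathbf G$ uniform and $\mathbf X=\mathbf x_{\mathbf G}$. Let $Y$ agree with $h_p$ with probability $(1+\theta_{\mathbf G})/2$, and with $h_0$ otherwise. We call this a *coin distribution*. Under it, the dataset amounts to $dm$ independent signs $B_i\in\{-1,1\}$, and the signs in group $\mathbf g$ have mean $\theta_{\mathbf g}$.

## 3 Testing the Benefit of Personalization

In this section, we state the testing problem and show that every test neglects some group.

### 3.1 Hypothesis Testing Setup

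**Definition 2** (Hypotheses [1]). Given a threshold $\epsilon$, we test
$$
H_0:\gamma<0\quad\text{against}\quad H_1:\gamma\ge\epsilon\qquad\text{if }\epsilon\ge0,
$$
$$
H_0:\gamma>0\quad\text{against}\quad H_1:\gamma\le\epsilon\qquad\text{if }\epsilon<0.
$$
A test $\Psi$ maps the dataset to $\{0,1\}$, where $1$ means accepting $H_1$. It may be randomized, and it may depend on $h_0$, $h_p$ and $\epsilon$.

**Definition 3** (Total Error). For distributions $P_0\in H_0$ and $P_1\in H_1$, the total error of $\Psi$ is
$$
P_e=P_0(\Psi=1)+P_1(\Psi=0).
$$

This is the quantity that [1] defines and bounds in the proof of its Theorem 1 (Appendix B.1 there). Definition 4 in the main text of [1] has an extra factor $1/2$. Under that convention the lower bound must be halved as well, since a constant test has average error $1/2$.

### 3.2 Impossibility Results for Testing

**Lemma 1** (Every Test Has a Blind Spot). *Let $-1\le b\le0\le a<1$ and $t=(b-a)/\sqrt{1-a^2}$. Let $Q$ be the coin distribution in which every group has gain $a$. Let $Q_{\mathbf g}$ be the same, except that group $\mathbf g$ has gain $b$. For every test $\Psi$, there is a group $\mathbf g$ such that*
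$$
\big|Q_{\mathbf g}(\Psi=1)-Q(\Psi=1)\big|\le\sqrt{\frac{(1+t^2)^m-1}{4d}}. \tag{1}
$$

**Theorem 1** (Lower Bound on Total Error). *For every $\epsilon\in[-1/2,1/2]$ and every test $\Psi$,*
$$
\sup_{P_0\in H_0,\;P_1\in H_1}P_e\;\ge\;1-\sqrt{\frac{(1-\epsilon^2)^{-m}-1}{4d}}\;>\;1-\frac{1}{\sqrt d}\,(1+4\epsilon^2)^{m/2}. \tag{2}
$$

The last expression is the bound in Theorem 1 of [1]. Since the second inequality is strict, every test exceeds that bound on an actual pair of distributions.

**Proof Sketch.** Write the test as a multilinear polynomial in the standardized signs. Its nonconstant coefficients satisfy $\sum c_S^2\le1/4$, so the monomials inside some group carry at most $1/(4d)$ of this sum. Changing the gain of that group moves the acceptance probability by $\sum c_St^{|S|}$, summed over those monomials alone. Cauchy–Schwarz gives (1), and taking $a$ and $b$ on opposite sides of the gap between the hypotheses gives (2). The complete proofs are in Appendices B.1 and B.2.

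**Corollary 1** (Limit on the Number of Group Attributes). *Let $n=8\times10^9$ and $\epsilon=0.01$. If the model uses $k\ge17$ binary group attributes, then every test has total error above $0.97$ on some pair $P_0\in H_0$, $P_1\in H_1$.*

For comparison, a test that ignores the data has total error $1$. The bound of [1] reaches $0.97$ at $k=19$.

## 4 Estimating the Benefit of Personalization

In this section, we show that the same blind spot limits estimation.

### 4.1 Estimation Setup

The minimax mean squared error (MSE) is
$$
\Delta=\inf_{\hat\gamma}\,\sup_P\,\mathbb E_P\big[(\hat\gamma-\gamma)^2\big],
$$
where $\hat\gamma$ ranges over estimators and $P$ over data distributions. All logarithms are natural.

**Theorem 2** (Minimax Bounds for the MSE). *If $4\le d\le2^{m+2}$, then*
$$
\frac{3\log(d/4)}{32m}\le\Delta\le\min\Big\{1,\;\frac{\log d+3}{m}\Big\}. \tag{3}
$$

**Proof Sketch.** For the lower bound, threshold the estimator and apply Lemma 1 to the resulting test. For the upper bound, shift the smallest empirical gain upward and apply Hoeffding's inequality. The complete proof is in Appendix B.4.

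### 4.2 Implications of the Estimation Bounds

Theorem 2 of [1] states, under the same condition on $d$, that
$$
\frac{\log(d/4)}{16m}\le\Delta\le\frac{\log d+\log(2m)+2}{m}.
$$
Both inequalities follow from (3). On the left, $3/32>1/16$. On the right, $\log(2m)>1$ when $m\ge2$, and the bound exceeds $1$ when $m=1$. Moreover, (3) shows that $\Delta$ has order exactly $(\log d)/m$ for $8\le d\le2^{m+2}$.

## 5 Concluding Remarks

A test has a bounded amount of variance to divide among the groups, and it cannot notice a small harm to a group that receives little of it. This observation is enough to prove the impossibility results of [1] for both testing and estimation. It also identifies the vulnerable group from the coefficients of the test. Like the original results, ours concern the worst case, and assumptions that link the gains of different groups may permit better audits.

# Supplementary Material

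## A Overview and Notation

Appendix B contains all proofs. Appendices B.1 and B.2 together prove the main theorem and rely on no cited result. Appendix C discusses the method.

| Symbol | Meaning |
|---|---|
| $d$, $m$ | number of groups, samples per group |
| $B_i$ | benefit of sample $i$ |
| $\theta_{\mathbf g}$, $\gamma$ | gain of group $\mathbf g$, smallest gain |
| $Q$ | coin distribution with all gains equal to $a$ |
| $Q_{\mathbf g}$ | the same, with the gain of $\mathbf g$ changed to $b$ |
| $t$ | $(b-a)/\sqrt{1-a^2}$ |

## B Proofs

### B.1 Proof of Lemma 1

**Lemma 1** (restated). *For every test $\Psi$, some group $\mathbf g$ satisfies $|Q_{\mathbf g}(\Psi=1)-Q(\Psi=1)|^2\le\big((1+t^2)^m-1\big)/(4d)$.*

*Proof.* Let $f\in[0,1]$ be the probability that $\Psi=1$ given the signs, and put $\xi_i=(B_i-a)/\sqrt{1-a^2}$. Any function of a two-valued variable is affine in it, so we can write
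$$
f=\sum_{S\subseteq\{1,\dots,dm\}}c_S\prod_{i\in S}\xi_i .
$$
Under $Q$, the $\xi_i$ are independent with mean $0$ and variance $1$, so these monomials are orthonormal. Hence $\mathbb E_Qf=c_\emptyset$ and $\sum_{S\ne\emptyset}c_S^2=\operatorname{Var}_Qf\le1/4$.

Let $\mathcal S_{\mathbf g}$ be the family of nonempty sets of samples from group $\mathbf g$. These $d$ families are disjoint, so some $\mathbf g$ has $\sum_{S\in\mathcal S_{\mathbf g}}c_S^2\le1/(4d)$.

Under $Q_{\mathbf g}$, the $\xi_i$ are independent, with mean $t$ inside group $\mathbf g$ and mean $0$ outside it. Taking expectations term by term and applying Cauchy–Schwarz,
$$
\big(\mathbb E_{Q_{\mathbf g}}f-\mathbb E_Qf\big)^2
=\Big(\sum_{S\in\mathcal S_{\mathbf g}}c_S\,t^{|S|}\Big)^2
\le\frac1{4d}\sum_{S\in\mathcal S_{\mathbf g}}t^{2|S|}
=\frac{(1+t^2)^m-1}{4d}.\qquad\square
$$

### B.2 Proof of Theorem 1

**Theorem 1** (restated). *Both inequalities in (2) hold for every test $\Psi$ and every $\epsilon\in[-1/2,1/2]$.*

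*Proof.* For $0<\eta<1/2$, apply Lemma 1 with $a=\max(\epsilon,0)+\eta$ and $b=\min(\epsilon,0)-\eta$. The BoP is $a$ under $Q$ and $b$ under $Q_{\mathbf g}$, so one of these distributions satisfies $H_0$ and the other satisfies $H_1$. In either order,
$$
\sup P_e\ge1-\big|Q_{\mathbf g}(\Psi=1)-Q(\Psi=1)\big|\ge1-\sqrt{\frac{(1+t^2)^m-1}{4d}} .
$$
Both inequalities in (2) now follow by letting $\eta\to0$, because for $|\epsilon|\le1/2$,
$$
1+t^2\;\longrightarrow\;1+\frac{\epsilon^2}{1-\max(\epsilon,0)^2}\;\le\;\frac1{1-\epsilon^2}\;\le\;1+4\epsilon^2.\qquad\square
$$

**Observation.** The gains $a$ and $b$ lie strictly on opposite sides of both $0$ and $\epsilon$. The proof therefore applies whether the hypotheses use strict or weak inequalities. In particular, it covers the alternative formulation in Appendix C.4 of [1].

### B.3 Proof of Corollary 1

**Corollary 1** (restated). *If $n=8\times10^9$, $\epsilon=0.01$ and $k\ge17$, then every test has $\sup P_e>0.97$.*

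*Proof.* Here $d\ge131072$ and $m\le61035$, so $(1-\epsilon^2)^{-m}<e^{6.11}<451$. The square root in (2) is then less than $\sqrt{450/524288}<0.03$. $\square$

### B.4 Proof of Theorem 2

**Theorem 2** (restated). *If $4\le d\le2^{m+2}$, then $3\log(d/4)/(32m)\le\Delta\le\min\{1,(\log d+3)/m\}$.*

*Proof.* **Lower Bound.** Define $\tau\in[0,1]$ by $(1+\tau^2)^m=d/4$. Given an estimator $\hat\gamma$, apply Lemma 1 with $a=0$, $b=-\tau$ and $\Psi=\mathbf 1[\hat\gamma\le-\tau/2]$. The right side of (1) is at most $1/4$, so some group $\mathbf g$ satisfies
$$
Q(\hat\gamma\le-\tau/2)+Q_{\mathbf g}(\hat\gamma>-\tau/2)\ge3/4 .
$$
One of these two probabilities is at least $3/8$. Since $\gamma=0$ under $Q$ and $\gamma=-\tau$ under $Q_{\mathbf g}$, the corresponding event forces $|\hat\gamma-\gamma|\ge\tau/2$. Therefore
$$
\Delta\ge\frac{3\tau^2}{32}\ge\frac{3\log(1+\tau^2)}{32}=\frac{3\log(d/4)}{32m}.
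$$

**Upper Bound.** The estimator $\hat\gamma=0$ shows that $\Delta\le1$.

For the other bound, fix any data distribution. Let $\hat\theta_{\mathbf g}$ be the average benefit in group $\mathbf g$, and let $Z_{\mathbf g}=\sqrt m\,(\hat\theta_{\mathbf g}-\theta_{\mathbf g})$. Each $Z_{\mathbf g}$ has mean $0$ and variance at most $1$. Hoeffding's inequality [9], for an average of $m$ independent variables in $[-1,1]$, states that $\Pr(Z_{\mathbf g}\le-u)\le e^{-u^2/2}$ for all $u\ge0$. Set
$$
s=\sqrt{\tfrac12\log d},\qquad
\hat\gamma=\min_{\mathbf g}\hat\theta_{\mathbf g}+\frac{s}{\sqrt m},\qquad
W=\sqrt m\,(\hat\gamma-\gamma).
$$
If $\mathbf g^*$ is a group with the smallest gain, then
$$
s+\min_{\mathbf g}Z_{\mathbf g}\;\le\;W\;\le\;s+Z_{\mathbf g^*}.
$$
Write $W_+$ and $W_-$ for the positive and negative parts of $W$. The right inequality gives $\mathbb E[W_+^2]\le s^2+1$. The left inequality and a union bound over the $d=e^{2s^2}$ groups give, for $u\ge s$,
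$$
\Pr(W<-u)\le e^{2s^2-(u+s)^2/2}\le e^{-(u^2-s^2)/2}.
$$
Hence
$$
\mathbb E[W_-^2]=\int_0^\infty2u\Pr(W<-u)\,du\le s^2+\int_s^\infty2u\,e^{-(u^2-s^2)/2}\,du=s^2+2 .
$$
Adding the two parts, $m\,\mathbb E[(\hat\gamma-\gamma)^2]\le2s^2+3=\log d+3$. $\square$

## C Further Insights on the Proof

### C.1 Relation to the Second-Moment Method

The likelihood ratio of $Q_{\mathbf g}$ to $Q$ is $\prod_i(1+t\xi_i)$, taken over the samples of group $\mathbf g$. The numbers $t^{|S|}$ in Appendix B.1 are its coefficients. The proofs in [1, 2] average these ratios over the groups and bound the variance of the average, whereas we divide the variance of the test among the groups. The two arguments are dual, and the second-moment method can also deliver (1).

Working with the test is what removes the first five steps of Table 1. The smaller exponent in (2) has a separate cause: our two gains differ by $|\epsilon|$ in the limit, while those in [1] differ by $2|\epsilon|$.

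### C.2 Unequal Group Sizes

Suppose that group $\mathbf g$ has $m_{\mathbf g}\ge1$ samples and that $t\ne0$. Put $K_{\mathbf g}=(1+t^2)^{m_{\mathbf g}}-1$. Applying the last step of Appendix B.1 to every group and summing gives
$$
\sum_{\mathbf g}\frac{\big(Q_{\mathbf g}(\Psi=1)-Q(\Psi=1)\big)^2}{K_{\mathbf g}}\le\sum_{S\ne\emptyset}c_S^2\le\frac14 .
$$
Thus (1) holds with $(1+t^2)^m-1$ replaced by the harmonic mean of the $K_{\mathbf g}$. This is at most their arithmetic mean, which is the form that appears in the bound of [4].
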